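# Random Quadratic Bottleneck Problems and Their Linear Counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the quadratic bottleneck problem (QBP) on $m$ elements with independent costs uniformly distributed on $[0,1]$. The optimal value is often close to 1, and the known general results bound its gap to 1 only from above. We determine the expected gap up to an absolute constant factor for every family of feasible solutions of size at least two. It is given by a rank-weighted bottleneck problem on the same family, with random weights on single elements. Consequently, the expected gap can be estimated within a factor $O(\log m)$ by solving polynomially many linear minsum problems. For the spanning trees of any connected graph, and more generally for matroid bases, we obtain an explicit formula for its order. For these families we also give a polynomial time algorithm whose expected gap is a constant fraction of the optimal one. An example shows that union bounds can miss the true order by a logarithmic factor.

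**Keywords:** bottleneck problems; quadratic optimization; probabilistic analysis; conflict pairs; matroids

## 1. INTRODUCTION

Let $\mathfrak F$ be a nonempty family of subsets of $E=\{1,\dots,m\}$, each having at least two elements. For $T\subseteq E$, write $P[T]$ for the set of two-element subsets of $T$. Given a cost function $f$ on $P[E]$, the quadratic bottleneck problem (QBP) is to

$$\underset{T\in\mathfrak F}{\text{Minimize}}\ \ g(T)=\max\{f(\{x,y\}):\{x,y\}\in P[T]\}.$$

Throughout, the costs are independent and uniform on $[0,1]$. Any other common continuous distribution reduces to this one by a monotone change of scale. We call $1-g(T)$ the *gap* of $T$ and study the optimal gap

$$\Delta=1-\min_{T\in\mathfrak F}g(T).$$

The linear bottleneck problem has a duality theory valid for every family $\mathfrak F$ [11]. Punnen and Zhang [20], following Burkard [4], raised the question of understanding QBP in terms of the original system $(E,\mathfrak F)$. They showed that a natural dual has a duality gap, and that the spanning tree case (QBST) is NP-hard even to approximate.

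Random instances were first studied by Burkard and Fincke [5, 6], and later by Szpankowski [22] and Albrecher [1]. The bound of [1] was specialized to QBST in [20]. These results show that $\Delta$ is small when $|\mathfrak F|$ is not too large, but they do not determine its order. The theorem of Park and Pham [19] locates $1-\Delta$ within a logarithmic factor, which gives no information on a small $\Delta$. Its analogue for decreasing properties is false in general [15, 23]. Precise answers are known for particular families. All sets of a given size lead to the independence number of a random graph [14], and the transversals of disjoint pairs lead to random 2-SAT [8].

In this article, we determine the order of $\Delta$ for every $\mathfrak F$. Give the elements independent exponential weights $c_x$ of mean 1, and let $c_{(k)}(T)$ be the $k$th smallest weight in $T$. Put $\varphi(t)=\min\{t,t^2\}$ and

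$$\Lambda=\min\Big\{1,\ \max_{T\in\mathfrak F}\ \min_{1\le k\le |T|}\frac{\varphi(c_{(k)}(T))}{k}\Big\}.\tag{1}$$

No pairs appear in (1). Our main result, Theorem 6, compares the distributions of $\Delta$ and $\Lambda$ in both directions and gives

$$\tfrac1{100}\,\mathbb E\Lambda\le\mathbb E\Delta\le200\,\mathbb E\Lambda .$$

For matroids, Theorem 11 turns this into a formula involving only the rank function. It also shows that a constant fraction of the optimal expected gap can be attained in polynomial time.

The upper bound on $\Delta$ adapts the interpolation method [2, 12, 18]. It uses the familiar fact that a new constraint destroys feasibility only through frozen variables [3]. Comparisons between clauses of different lengths on arbitrary sets of assignments appear in [13, 17]. Much more precise converses to interpolation bounds are known for random $k$-SAT [10, 17]. Our main new step is a converse that loses a constant factor but assumes nothing about $\mathfrak F$. It rests on a double count, Lemma 3, which is similar in spirit to the one in [19].

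We write $w(S)=\sum_{x\in S}w_x$ and $a^+=\max\{a,0\}$. The notation $\mathbb E[Y;A]$ means the expectation of $Y$ times the indicator of $A$.

## 2. CONFLICTS, MARKS, AND TWO COMPARISON THEOREMS

Let us first recall some standard facts [16, Chapters 4, 18, 19]. Let $\omega$ be a Poisson process with finite intensity measure $\mu$, and let $\omega+z$ denote $\omega$ with a point $z$ added.

- **(P1)** For $h\ge0$, we have $\mathbb E\sum_{z\in\omega}h(z,\omega)=\int\mathbb E\,h(z,\omega+z)\,\mu(dz)$.
- **(P2)** If $\mu=\mu_0+s\nu$ for a finite signed measure $\nu$ and $h$ is bounded, then $\frac{d}{ds}\mathbb E\,h(\omega)=\int\mathbb E[h(\omega+z)-h(\omega)]\,\nu(dz)$.
- **(P3)** For square integrable $h$, we have $\operatorname{Var}h(\omega)\le\int\mathbb E[(h(\omega+z)-h(\omega))^2]\,\mu(dz)$.

For a Poisson counting process of rate 1, the ratio $N(t)/t$ is a reverse martingale. The maximal inequality and a time change give a fourth fact.

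- **(P4)** If a Poisson counting process $N$ has a continuous mean function bounded by $B(t)$, then $N(t)\le B(t)/\epsilon$ for all $t$ with probability at least $1-\epsilon$.

We work in a setting that also covers the algorithm of Section 4. Let $\mathcal D$ be a nonempty family of finite multisets on $E$, closed under taking submultisets. Its members represent the collections of elements that we can afford to delete. Fix weights $w_x>0$, a *level* $\lambda>0$, and a horizon $L>0$.

A *configuration* is a finite collection, with repetitions allowed, of three kinds of objects: *conflicts* $\{x,y\}\in P[E]$, *marks* $(x,t)\in E\times[0,L]$, and *blanks* $t\in[0,L]$. We call $t$ the time of the mark or blank. A *resolution* selects one element from each conflict and declares each mark either *honored* or *waived*, so that:

1. the multiset $D$ formed by the selected elements and the elements of the honored marks belongs to $\mathcal D$;
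2. for every $t$, the total number of blanks and waived marks with time at most $t$ is at most $t^2/\lambda$.

A configuration is *feasible* if it has a resolution. Removing objects preserves feasibility.

We compare two probabilities.

- Let $\rho(q)$ be the probability of feasibility when there are only conflicts, and each $\{x,y\}$ independently occurs a Poisson number of times with mean $qw_xw_y$.
- Let $\pi(\lambda)$ be the decreasing limit, as $L\to\infty$, of the probability of feasibility when there are only marks, arriving at each $x$ as an independent Poisson process of rate $w_x$.

For a feasible configuration $\omega$, call $x$ *frozen* if no resolution has $D+x\in\mathcal D$. Let $\Phi$ be the set of frozen elements and let $b=w(\Phi)$. Let $\tau$ be the infimum of the times at which a blank can be added without destroying feasibility, with $\tau=L$ if there is no such time. For infeasible $\omega$, set $\Phi=\emptyset$ and $b=\tau=0$.

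**LEMMA 1:** Let $\omega$ be feasible and let $t\in[0,L]$ with $t\ne\tau$.

(a) A new conflict $\{x,y\}$ destroys feasibility if and only if $x,y\in\Phi$.

(b) A new blank $t$ destroys feasibility if and only if $t<\tau$. A new mark $(x,t)$ does so if and only if $x\in\Phi$ and $t<\tau$.

(c) If $x\in\Phi$ and $t>\tau$, then every resolution of $\omega+(x,t)$ waives the new mark, and the frozen set of $\omega+(x,t)$ contains $\Phi$.

**PROOF:** Every resolution of the enlarged configuration restricts to a resolution of $\omega$. Hence $x$ can be selected for a new conflict, or a new mark at $x$ can be honored, exactly when $x\notin\Phi$. A waived mark acts as a blank, and moving a blank to a later time preserves condition 2. This proves (a), (b), and the first assertion of (c). In case (c), restriction does not change $D$, so frozen elements stay frozen. □

**THEOREM 2:** If $w_x=1$ for all $x$ and $0<\lambda<q$, then
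$$\pi(\lambda)\ge e^{-q/4}(1-\lambda/q)\,\rho(q).$$

**PROOF:** For $s\in[0,1]$, take independent Poisson conflicts with mean $(1-s)q$ per pair, marks of rate $s$ per element, and blanks with mean function $(1-s)t^2/q$. Let $G(s)$ be the probability of feasibility.

At $s=0$, conditions 1 and 2 are independent, so (P4) gives $G(0)\ge(1-\lambda/q)\rho(q)$. By (P2) and Lemma 1,

$$G'(s)=\mathbb E\Big[q\binom b2+\frac{\tau^2}{q}-b\tau\Big].$$

If $b\neq1$, then $\binom b2\ge b^2/4$, and the expression in brackets is at least $(qb/2-\tau)^2/q\ge0$. If $b=1$, it is at least $-q/4$, and the configuration is feasible. Thus $G'\ge-(q/4)G$, and so $G(1)\ge e^{-q/4}G(0)$. Now let $L\to\infty$. □

A converse requires $\tau$ to be large whenever $b$ is large. This can fail for a given configuration, but it holds on average. If $b$ is large and $\tau$ is small, many marks can be added on $\Phi$. All of them must be waived, and condition 2 limits their number.

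**LEMMA 3:** Suppose $L\ge\lambda w(E)/4$. Let the configuration consist of Poisson conflicts and independent Poisson marks of rates $aw_x$, where $a\ge1/2$. Then
$$\mathbb E[b\tau]\ge\frac{\lambda}{16}\,\mathbb E[b^2].$$

**PROOF:** Fix $0<\beta\le w(E)$ and put $t=\lambda\beta/4\le L$. Let $Y$ be the number of marks with time at most $t$ that are waived in every resolution. On the event $b\ge\beta$ the configuration is feasible, so $Y\le t^2/\lambda$.

Suppose $b\ge\beta$, and add a mark $(x,u)$ with $x\in\Phi$ and $\tau<u\le t$. By Lemma 1, the new configuration is feasible, still has $b\ge\beta$, and counts the new mark in $Y$. The set of such marks has intensity $ab(t-\tau)^+$. Hence (P1) gives

$$\frac{t^2}{\lambda}\,\mathbb P(b\ge\beta)\ \ge\ \mathbb E[Y;\,b\ge\beta]\ \ge\ \tfrac12\,\mathbb E[b(t-\tau)^+;\,b\ge\beta]\ \ge\ \frac\beta2\,\mathbb E[t-\tau;\,b\ge\beta].$$

Since $2t^2/(\lambda\beta)=t/2$, this rearranges to

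$$\mathbb E[\tau;\,b\ge\beta]\ge\frac{\lambda\beta}{8}\,\mathbb P(b\ge\beta).$$

Integrating over $0<\beta\le w(E)$ proves the lemma. □

**THEOREM 4:** For all $\mathcal D$, $w$, and $\lambda$, we have $\rho(\lambda/16)\ge\pi(\lambda)$.

**PROOF:** Put $q=\lambda/16$ and $L=\lambda w(E)/4$. For $s\in[0,1]$, take conflicts with means $sqw_xw_y$ and marks of rates $(1-s/2)w_x$. Let $F(s)$ be the probability of feasibility. By (P2) and Lemmas 1 and 3,

$$F'(s)=\tfrac12\,\mathbb E[b\tau]-q\,\mathbb E\sum_{\{x,y\}\in P[\Phi]}w_xw_y\ \ge\ \tfrac12\,\mathbb E[b\tau-qb^2]\ \ge\ 0.$$

Therefore $\rho(q)\ge F(1)\ge F(0)\ge\pi(\lambda)$. □

## 3. LINKAGES WITH LINEAR PROBLEMS

In this section, $w_x=1$ for all $x$, and $\mathcal D$ consists of the multisets that avoid some $T\in\mathfrak F$. Regarding the pairs of cost greater than $e^{-q}$ as conflicts, we get

$$\rho(q)=\mathbb P(\Delta\ge1-e^{-q}).\tag{2}$$

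Let $N_x(u)$ count the marks at $x$ up to time $u$, and let $N_T=\sum_{x\in T}N_x$. Since $\mathfrak F$ is finite,

$$\pi(\lambda)=\mathbb P\big(\text{some }T\in\mathfrak F\text{ has }N_T(u)\le u^2/\lambda\text{ for all }u\ge0\big).\tag{3}$$

The next lemma replaces the process of marks at each element by a single weight.

**LEMMA 5:** For $0<t\le1$ and $0<\epsilon<1$,
$$\pi(2\epsilon t/3)\ge(1-\epsilon)\,\mathbb P(\Lambda\ge t)\qquad\text{and}\qquad\mathbb P(\Lambda\ge t)\ge\pi(16t).$$

**PROOF:** For the first inequality, let $c_x$ be the time of the first mark at $x$. Condition on these times, and suppose $\Lambda\ge t$. Then some $T\in\mathfrak F$ has, for every $u$, at most $\varphi(u)/t$ elements with $c_x\le u$.

The later marks on $T$ form a Poisson process whose rate at time $u$ is at most $\varphi(u)/t\le u/t$. Its mean function is therefore at most $u^2/(2t)$. By (P4), with probability at least $1-\epsilon$,

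$$N_T(u)\le\frac{u^2}{t}+\frac{u^2}{2\epsilon t}\le\frac{3u^2}{2\epsilon t}\quad\text{for all }u.$$

The first inequality now follows from (3).

For the second inequality we use another coupling. Let $\xi_x=\sup\{u>0:N_x(4u)<u\}$. The process $\exp\big(4u(1-e^{-1})-N_x(4u)\big)$ is a nonnegative martingale of mean 1, and it exceeds $e^u$ whenever $N_x(4u)<u$. By the maximal inequality, $\mathbb P(\xi_x>a)\le e^{-a}$ for all $a\ge0$. We can therefore construct independent exponential weights of mean 1 with $c_x\ge\xi_x$.

By right continuity and integrality, $N_x(4u)\ge\max\{1,u\}$ for all $u\ge c_x$. Suppose $T$ satisfies the condition in (3) with $\lambda=16t$. For $u=c_{(k)}(T)$ we obtain

$$k\max\{1,u\}\le N_T(4u)\le u^2/t.$$

This says that $\varphi(u)/k\ge t$. As $k$ is arbitrary, $\Lambda\ge t$. □

**THEOREM 6:** Let $\mathfrak F$ be any nonempty family of subsets of $E$ of size at least two, and let the costs be independent and uniform on $[0,1]$. For $0<t\le1$ and $0<\epsilon<1$,

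$$\mathbb P\Big(\Delta\ge\frac{\epsilon t}{25}\Big)\ge(1-\epsilon)\,\mathbb P(\Lambda\ge t),\qquad\mathbb P\Big(\Lambda\ge\frac{\epsilon^2t}{25}\Big)\ge(1-\epsilon)\,\mathbb P(\Delta\ge t).$$

In particular, $\mathbb E\Lambda/100\le\mathbb E\Delta\le200\,\mathbb E\Lambda$.

**PROOF:** First put $q=\epsilon t/24$. Theorem 4 and Lemma 5 give

$$\rho(q)\ge\pi(2\epsilon t/3)\ge(1-\epsilon)\,\mathbb P(\Lambda\ge t).$$

Since $1-e^{-q}\ge q/(1+q)\ge\epsilon t/25$, the first inequality follows from (2).

Next put $q=\epsilon t$ and $\lambda=3\epsilon q/4$. By (2), $\rho(q)\ge\mathbb P(\Delta\ge t)$. Lemma 5 and Theorem 2 give

$$\mathbb P(\Lambda\ge\lambda/16)\ge\pi(\lambda)\ge\Big(1-\frac\epsilon4\Big)\Big(1-\frac{3\epsilon}4\Big)\rho(q)\ge(1-\epsilon)\,\mathbb P(\Delta\ge t).$$

Since $\lambda/16\ge\epsilon^2t/25$, this proves the second inequality. For the expectations, take $\epsilon=1/2$ and integrate over $t$. □

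Some dependence on $\epsilon$ is to be expected, since $\Delta$ need not be concentrated. This is already seen when $|\mathfrak F|=1$.

At the price of a logarithmic factor, (1) can be replaced by an ordinary minsum problem.

**COROLLARY 7:** Let $V=\min_{T\in\mathfrak F}\sum_{x\in T}1/\varphi(c_x)$ and $v=\mathbb E\min\{1,1/V\}$. Then
$$v/100\le\mathbb E\Delta\le200(1+\ln m)\,v.$$
Hence $O(m^2\log m)$ random linear minsum problems on $\mathfrak F$ suffice to estimate $\mathbb E\Delta$ within a factor $O(\log m)$ with probability at least $0.99$.

**PROOF:** If $a_1\ge\dots\ge a_n>0$, then
$$\max_k ka_k\le\sum_ka_k\le(1+\ln n)\max_kka_k.$$
Apply this to $a_k=1/\varphi(c_{(k)}(T))$ and use Theorem 6. Any fixed $T$ has expected gap at least $1/m^2$, so $1/v=O(m^2\log m)$. The variance of $\min\{1,1/V\}$ is at most $v$. By Chebyshev's inequality, the average of $O(1/v)$ samples is within a factor 2 of $v$ with the stated probability. □

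## 4. SPANNING TREES AND MATROID BASES

We now let $\mathfrak F$ be the family of bases of a matroid $M$ with rank function $r$ and rank $n\ge2$. The matroid facts used below can be found in [21]. The *rank loss* of $X\subseteq E$ is $n-r(E\setminus X)$. Let $d(t)$ be the rank loss of $X_t=\{x:c_x\le t\}$, and let $\delta(t)=\mathbb E\,d(t)$. For QBST, $\delta(t)+1$ is the expected number of components when each edge is retained independently with probability $e^{-t}$. Define

$$\gamma=\min\Big\{1,\ \min_{t:\ \delta(t)\ge1}\frac{\varphi(t)}{\delta(t)}\Big\}.\tag{4}$$

The inner minimum is attained, since $\delta$ increases continuously from $0$ towards $n$. By definition,

$$\delta(t)\le\max\{1,\varphi(t)/\gamma\}\quad\text{for all }t.\tag{5}$$

**LEMMA 8:** There is an absolute constant $K$ such that $\mathbb E\Delta\le K\gamma$.

**PROOF:** We may assume $\gamma<1$. Choose $t$ with $k=\delta(t)\ge1$ and $\varphi(t)=\gamma k$. The set $X_u$ is the support of a Poisson process on $E$ with mean $u$ per element. One more point raises the rank loss by 0 or 1, so (P2) and (P3) give $\operatorname{Var}d(u)\le u\delta'(u)$.

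Since $\int_t^{2t}\delta'(u)\delta(u)^{-2}\,du\le1$, some $u\in[t,2t]$ has $\operatorname{Var}d(u)\le2\delta(u)^2$. The Paley–Zygmund inequality at this $u$ yields $\mathbb P(d(2t)\ge k/2)\ge1/12$.

For a positive integer $j$, the set $X_{2jt}$ is distributed as a union of $j$ independent copies of $X_{2t}$. Hence $d(2jt)\ge k/2$ with probability at least $1-(11/12)^j$. In that event every base has at least $k/2$ elements in $X_{2jt}$, and so

$$\Lambda\le2\varphi(2jt)/k\le8j^2\gamma.$$

Thus $\mathbb E\Lambda=O(\gamma)$, and Theorem 6 completes the proof. □

### 4.1. An Algorithm for Matroid Bases

We prove the matching lower bound by an algorithm. It first selects a subset $W$ that contains few conflicts, and then removes these by matroid intersection. Matroid intersection was used for specially structured conflict graphs in [9, 24]. We need the following lemma, whose proof uses the exchange step of swap rounding [7].

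**LEMMA 9:** Suppose the ground set of a matroid is the disjoint union of two bases, and each element $x$ is deleted independently with probability $p_x$. Then the expected rank loss is at most $\frac12\sum_xp_x^2$.

**PROOF:** We use induction on the rank, the case of rank zero being trivial. Let the bases be $B$ and $B'$. By symmetric exchange, there are $x\in B$ and $y\in B'$ such that $B-x+y$ and $B'-y+x$ are bases. Contracting either of $x,y$ and deleting the other leaves a matroid with the disjoint bases $B-x$ and $B'-y$.

If one of $x,y$ survives, contract a survivor. The rank loss is then at most that of the smaller matroid. If neither survives, contract $x$. The rank loss then exceeds that of the smaller matroid by at most 1. The latter case has probability $p_xp_y\le(p_x^2+p_y^2)/2$. □

Next we split $M$ into layers by density, as in the principal partition of a matroid. Put $A_0=E$. For $i\ge1$, let $A_i$ maximize $|A|-2^{i+1}r(A)$ over $A\subseteq A_{i-1}$. Stop at the first $h$ with $r(A_{h+1})=0$, so that $h\le\log_2m$. For $0\le i\le h$, let $M_i=(M|A_i)/A_{i+1}$, and let $n_i$ be its rank. A union of bases of $M_0,\dots,M_h$ is a base of $M$.

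Comparing $A_{i+1}$ with $A_i$ gives

$$|A_i\setminus A_{i+1}|\le2^{i+2}n_i.\tag{6}$$

For $i\ge1$, every $A\subseteq A_i$ satisfies $|A_i\setminus A|\ge2^{i+1}(r(A_i)-r(A))$. By Edmonds' base packing theorem, this means that $M|A_i$ has $2^{i+1}$ disjoint bases. Hence $M_i$ also has $2^{i+1}$ disjoint bases. Given an independence oracle, the layers and these bases can be computed in polynomial time. They do not depend on the costs.

**Algorithm 1** The Layered Feasibility Algorithm

1. **Input:** The matroid $M$ and a set $Q\subseteq P[E]$ of conflicts.
2. **Output:** A base $T$ with $P[T]\cap Q=\emptyset$, or "failure."
3. $W=E\setminus A_1$;
4. **for** $i=1,\dots,h$ **do**
5. $\quad$ Split the $2^{i+1}$ disjoint bases of $M_i$ into two lists of equal length;
6. $\quad$ **for** each of the two lists $B_1,\dots,B_{2^i}$ **do**
7. $\qquad I=\emptyset$;
8. $\qquad$ **for** $j=1,\dots,2^i-1$ **do**
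9. $\qquad\quad$ Choose $J\subseteq B_j$ such that $I\cup J$ is a base of $M_i$;
10. $\qquad\quad$ For each $x\in J$ in turn, add $x$ to $I$ and $W$ if it has no conflict with the current $W$;
11. $\qquad$ **end for**
12. $\qquad$ Without inspecting $Q$, complete $I$ to a base of $M_i$ from $B_{2^i}$, and add the new elements to $W$;
13. $\quad$ **end for**
14. **end for**
15. Let $W_i=W\cap(A_i\setminus A_{i+1})$ and $M'=\bigoplus_{i=0}^hM_i|W_i$;
16. Seek a set $X$ of distinct representatives of the pairs in $Q\cap P[W]$ such that $W\setminus X$ spans $M'$;
17. If $X$ exists, output a base of $M'$ in $W\setminus X$. Otherwise output "failure."

Step 16 is an intersection problem for a transversal matroid and the dual of $M'$, so the algorithm runs in polynomial time. Any set it outputs is a base of $M$ without conflicts.

**THEOREM 10:** There is an absolute constant $\kappa_0>0$ with the following property. Let $0<\epsilon<1$ and $0<q\le\kappa_0\epsilon^3\gamma$. If each pair belongs to $Q$ independently with probability $1-e^{-q}$, then Algorithm 1 outputs a base with probability at least $1-\epsilon$.

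**PROOF:** We take $\kappa_0\le1/100$ and proceed in four steps.

*Sizes of the layers.* By (6), the set $E\setminus A_{i+1}$ has at most $2^{i+2}(n_0+\dots+n_i)$ elements. Take $t=(i+3)\ln2$. On average, at most $(n_0+\dots+n_i)/2$ of these elements lie outside $X_t$. Since $r(A_{i+1})=n-(n_0+\dots+n_i)$, we get $\delta(t)\ge(n_0+\dots+n_i)/2$. By (5),

$$n_0+\dots+n_i\le\frac{3(i+3)}{2\gamma}.\tag{7}$$

While layer $i$ is processed, we thus have $|W|\le4(n_0+\dots+n_i)\le6(i+3)/\gamma$.

*Elements added without inspection.* Let $R_0=W_0$. For $i\ge1$, let $R_i$ be the set of elements added in Step 12 for layer $i$. Step 10 inspects only pairs that have not been inspected before. Given the past, it therefore accepts an element with probability at least $e^{-0.06(i+3)}\ge2^{-i/2}$. Each value of $j$ multiplies the expectation of $n_i-|I|$ by at most $1-2^{-i/2}$. Hence

$$\mathbb E|R_i|\le2n_i\exp(-2^{i/2-1})\qquad(i\ge1).$$

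Define $w_x=2^i$ on $R_i$ and $w_x=2^{-i}$ on $W_i\setminus R_i$. Put $H=\sum_{x\in W}w_x^2$. By (6) and (7),

$$\mathbb EH\le4n_0+\sum_{i=1}^h2n_i\big(4^{-i}+4^i\exp(-2^{i/2-1})\big)\le K_0/\gamma\tag{8}$$

for an absolute constant $K_0$.

*Reduction to marks.* Condition on all inspections made in Step 10. This fixes $W$, $M'$, and $w$. If the later added element of a pair in $P[W]$ came from Step 10, the pair is not in $Q$. Every other pair $\{x,y\}\in P[W]$ is uninspected and has $x\in R_i$ and $y\in W_l$ for some $l\le i$. In particular, $w_xw_y\ge1$. Thus $Q\cap P[W]$ can be coupled to lie inside a Poisson collection of conflicts with means $qw_xw_y$.

Apply Section 2 to the ground set $W$, taking $\mathcal D$ to be the independent sets of the dual of $M'$. Multisets with a repeated element are not in $\mathcal D$. A resolution then supplies the set $X$ of Step 16. By Theorem 4, the conditional probability of success is at least $\rho(q)\ge\pi(16q)$.

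*Resolving the marks.* Process the marks in order of time, and honor a mark whenever condition 1 permits. Let $Y_t$ be the set of elements marked by time $t$. The honored marks form a maximal independent subset of $Y_t$ in the dual of $M'$. So the number $U(t)$ of marks waived by time $t$ is the number of repeated marks plus the rank loss of $Y_t$ in $M'$.

The expected number of repeated marks is at most $Ht^2/2$. The expected rank loss in $M_0=M/A_1$ is at most $\delta(t)$. By Lemma 9, the other layers together contribute at most $Ht^2/2$. Put $\sigma=(H+1/\gamma)^{-1/2}$. Using (5), we obtain

$$u(t):=\mathbb E\,U(t)\le1+(t/\sigma)^2.$$

A new mark raises $U$ by 1 if its element is spanned by $Y_t$ in the dual, and by 0 otherwise. This span grows with $t$, so $u$ is convex. As $u(0)=0$, it follows that $u(z\sigma)\le2\max\{z,z^2\}$ for all $z\ge0$. Moreover, (P3) gives

$$\operatorname{Var}U(t)\le tu'(t)\le u(2t).$$

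Let $\eta=\epsilon/342$ and $t_j=2^j\eta\sigma$. For $j\ge0$ we have $u(t_{j+1})\le u(t_{j+2})\le32\eta4^j\le4^j/2$. By Chebyshev's inequality,

$$\sum_{j\ge0}\mathbb P\big(U(t_{j+1})\ge4^j\big)\le\sum_{j\ge0}128\,\eta\,4^{-j}\le\epsilon/2.$$

Suppose none of these events occurs. Then $U(t)=0$ for $t\le t_1$, and $U(t)<4^j\le t^2/(\eta\sigma)^2$ for $t_j<t\le t_{j+1}$. Hence $\pi(\eta^2\sigma^2)\ge1-\epsilon/2$.

Finally, (8) and Markov's inequality show that $\sigma^2\ge\epsilon\gamma/(2K_0+1)$ with probability at least $1-\epsilon/2$. On that event $16q\le\eta^2\sigma^2$, provided $\kappa_0$ is a sufficiently small absolute constant. Since $\pi$ is nonincreasing, the theorem follows. □

For QBP we use the threshold framework of [20]. Run Algorithm 1 with $Q=\{\{x,y\}:f(\{x,y\})>z\}$ for every distinct cost $z$, and let $T^*$ be the best base found. The run with the largest $z$ always succeeds. We try every $z$ because success need not be monotone in $z$. The procedure does not need to know $\gamma$.

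**THEOREM 11:** There are absolute constants $\kappa,K>0$ such that the following holds for every matroid of rank at least two, with independent costs uniform on $[0,1]$. The base $T^*$ is computed in polynomial time from an independence oracle, and

$$\kappa\gamma\le\mathbb E[1-g(T^*)]\le\mathbb E\Delta\le K\gamma .$$

Further, for $0<\epsilon<1$, we have $1-g(T^*)\ge\kappa\epsilon^4\Delta$ with probability at least $1-\epsilon$.

**PROOF:** Put $q=\kappa_0(\epsilon/2)^3\gamma$, and let $Q$ consist of the pairs of cost greater than $e^{-q}$. By Theorem 10, Algorithm 1 succeeds on $Q$ with probability at least $1-\epsilon/2$. In that case $Q\ne P[E]$, so $Q$ is among the sets tried. Therefore

$$1-g(T^*)\ge1-e^{-q}\ge q/2.$$

Taking $\epsilon=1/2$ gives the lower bound on the expectation, and Lemma 8 gives the upper bound. By Markov's inequality, $\Delta\le2K\gamma/\epsilon$ with probability at least $1-\epsilon/2$. Combining the two events proves the last assertion. □

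### 4.2. Comparison with Union Bounds

Let $\mathcal G$ be a family of sets such that every feasible solution contains a member of $\mathcal G$. Then

$$\mathbb P(\Delta\ge1-e^{-q})\le\sum_{S\in\mathcal G}e^{-q\binom{|S|}2}.\tag{9}$$

The choice $\mathcal G=\mathfrak F$ is the counting argument behind the bounds of [1, 20]. The following example shows that even the best choice of $\mathcal G$ can miss the order of the gap for QBST.

For $j=2,\dots,s$, take $4^{s-j}$ cycles of length $2^j$. Let all these cycles share one node and be otherwise disjoint. The resulting graph has $m=\Theta(4^s)$ edges, and the squares of the cycle lengths sum to $(s-1)4^s$.

A cycle that loses $k$ edges has rank loss $(k-1)^+$. Hence $\delta(t)\le\min\{m,\,s4^st^2\}$. At $t=2^{-s}$, a cycle of length $\ell$ loses exactly two edges with probability $\Omega(\ell^2t^2)$, so $\delta(2^{-s})=\Omega(s)$. By (4) and Theorem 11,

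$$\mathbb E\Delta=\Theta\Big(\frac1{m\log m}\Big).$$

Now put $q=4^{-s}/2$, and let $\ell_x$ be the length of the cycle containing edge $x$. At most $2\cdot4^s/2^j$ edges have $\ell_x\ge2^j$. The $k$th smallest value of $1/\ell_x$ is therefore at least $kq$. A uniformly random spanning tree $T$ omits one uniformly chosen edge from each cycle, so

$$\mathbb P(S\subseteq T)\le\exp\Big(-\sum_{x\in S}1/\ell_x\Big)\le e^{-q\binom{|S|}2}.$$

Summing over $S\in\mathcal G$ shows that the right side of (9) is at least 1. Thus (9) cannot give a bound of smaller order than $1/m$.

## 5. CONCLUSION

For independent uniform costs, we showed that the expected optimal gap of QBP is determined, up to an absolute constant factor, by a problem with weights on single elements of the same system $(E,\mathfrak F)$. For spanning trees and matroid bases, this led to an explicit formula and to a polynomial time algorithm attaining the optimal order.

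The results concern the order of the gap, and the constants have not been optimized. Two questions remain open here. The first is whether the algorithmic guarantee extends to paths and perfect matchings in arbitrary graphs. The second is whether the best bound of the form (9) is always correct within a polylogarithmic factor.
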